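\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,a4,natbib}

\newcommand{\CI}{\perp\!\!\!\perp}
\newcommand{\fU}{\mathfrak{U}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cGx}[1]{\cG^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{example}{Example}

\begin{document}
\title{{\sc A short proof that weakly structurally Markov graph laws factorise over cliques and separators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Green and Thomas that a positive law on
decomposable graphs is weakly structurally Markov exactly when it factorises
over cliques and separators. The proof rests on one observation: the odds of
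attaching a given isolated vertex to a given complete set depend on the rest of
the graph only through whether that set is maximal. We deduce that a small
subfamily of the independence statements implies all the others, and examine
the assumption of positivity.

\medskip
\noindent{\small{\em Some key words:} clique--separator factorisation,
conditional independence, decomposable graph, graph law, simplicial vertex.}
\end{abstract}

\section{Introduction}

Bayesian inference about the structure of a decomposable graphical model calls
for a prior distribution on graphs, and it is natural to ask that, under this
prior, well-separated parts of the graph be independent.
\citet{byrne-dawid-15} made this precise in their structural Markov property,
and showed that it leads to a product formula in which one potential function
serves for both cliques and separators. \citet{green-thomas-18} found a weaker
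property that corresponds in the same way to the larger family of
\citet{bornn-caron-11}, where cliques and separators have unrelated potentials.

The proof by Green and Thomas, the only one known to us, has three stages. It
first constructs special orderings of the cliques, called pluperfect. An
argument by contradiction about paths in a junction tree then shows that such
an ordering supplies decompositions to which the weak property applies, and
this expresses the law through its values on graphs with at most two
non-singleton cliques. Finally, the two-clique terms are compared by
transforming one pair of sets into another through a chain of intermediate
pairs.

In this note we dispense with all three stages by adding one vertex at a time
instead of one clique. The maximality that the weak property demands is then
visible at once, the separator potentials are identified by a single equation,
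and the two kinds of potential appear as the two cases of one lemma. We also
write out the converse, which was previously left to the reader.

Several ingredients are borrowed. The identity that exchanges the two sides of
a decomposition is Proposition~3.2 of \citet{byrne-dawid-15}, adapted to the
weak property by Green and Thomas; our clique potentials, and the idea of a
telescoping product, also come from these two papers. Building a decomposable
graph by adding simplicial vertices is classical
\citep{dirac-61,fulkerson-gross-65}, as is recovering a joint distribution from
single-site probability ratios \citep{brook-64,besag-74}. \citet{olsson-etal-19}
grow graphs vertex by vertex in order to sample from laws already assumed to
factorise.

\section{The weak structural Markov property}

\subsection{Notation and terminology}

Let $V$ be a finite non-empty set, and $\fU$ the set of decomposable graphs on
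$V$, that is, those with no chordless cycle of length four or more. A graph law
is a distribution on $\fU$, which we identify with its density $\pi$. We
abbreviate $S\cup\{v\}$ to $S+v$ and $V\setminus\{v\}$ to $V-v$. The subgraph
of $\cG$ induced on $A$ is $\cG_A$, while $\cGx{A}$ denotes the graph on $V$
whose edges are all the pairs within $A$. A clique is a maximal complete set.
If $A\cup B=V$ then $(A,B)$ is a covering pair; it is a decomposition of $\cG$
if also $A\cap B$ is complete and no edge joins $A\setminus B$ to
$B\setminus A$.

We use only the following standard facts \citep[Chapter~2]{lauritzen-96}.
Decomposability is preserved by taking induced subgraphs, and by gluing two
graphs along a set that is complete in both. The cliques of a decomposable
graph have a perfect ordering $C_1,\ldots,C_J$, meaning that each set
\[
S_j=C_j\cap(C_1\cup\cdots\cup C_{j-1}),\qquad j=2,\ldots,J,
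\]
lies within a single earlier clique, and any clique may be put first. The $S_j$
are the separators. They may be empty, and as a multiset they are the same for
all perfect orderings. Since no clique contains another, $S_j$ is a proper
subset both of $C_j$ and of the earlier clique containing it.

\subsection{Definitions}

For a covering pair $(A,B)$, let $\fU^\star(A,B)$ consist of those $\cG\in\fU$
such that $(A,B)$ is a decomposition of $\cG$ and $A\cap B$ is a clique of
$\cG_A$.

\begin{definition}[\citealp{green-thomas-18}]
A graph law is \emph{weakly structurally Markov} if
$\cG_A\CI\cG_B\mid\{\cG\in\fU^\star(A,B)\}$ for every covering pair for which
the conditioning event has positive probability.
\end{definition}

By gluing, the map $\cG\mapsto(\cG_A,\cG_B)$ is a bijection from
$\fU^\star(A,B)$ onto a product set: the first component is any decomposable
graph on $A$ having $A\cap B$ as a clique, and the second is any decomposable
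graph on $B$ in which $A\cap B$ is complete. So the requirement for $(A,B)$
says precisely that, for some functions $f$ and $g$,
\begin{equation}\label{eq:product}
\pi(\cG)=f(\cG_A)\,g(\cG_B)\qquad\text{for all }\cG\in\fU^\star(A,B).
\end{equation}

\begin{definition}
A graph law is a \emph{clique--separator factorisation law} if there are
positive numbers $\phi_A$ and $\psi_A$, for $A\subseteq V$, such that
\begin{equation}\label{eq:csf}
\pi(\cG)\propto\frac{\prod_{j=1}^J\phi_{C_j}}{\prod_{j=2}^J\psi_{S_j}},
\end{equation}
where the $C_j$ and $S_j$ are the cliques and separators of $\cG$.
\end{definition}

\subsection{Main result}

\begin{theorem}[\citealp{green-thomas-18}]\label{thm:main}
A graph law with support $\fU$ is weakly structurally Markov if and only if it
is a clique--separator factorisation law.
\end{theorem}

The proof uses a single operation. Suppose that $v$ is an isolated vertex of
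$\cH\in\fU$ and that $S\subseteq V-v$ is complete in $\cH$. To \emph{attach $v$
to $S$} is to join $v$ to every vertex of $S$; we call the resulting graph
$\cH^+$. It is decomposable, because a vertex whose neighbours form a complete
set lies on no chordless cycle of length four or more.

\begin{lemma}\label{lem:attach}
Let $\pi$ be weakly structurally Markov with support $\fU$, and put
$\phi_A=\pi(\cGx{A})$. There are positive numbers $\psi_S$ such that, whenever
$\cH^+$ is obtained from $\cH$ by attaching $v$ to $S$,
\[
\frac{\pi(\cH^+)}{\pi(\cH)}=
\begin{cases}
\phi_{S+v}/\phi_S, & \text{if $S$ is a clique of $\cH$},\\
\phi_{S+v}/\psi_S, & \text{otherwise}.
\end{cases}
\]
\end{lemma}

\begin{proof}
If $S$ is empty then it is not a clique, $\cH^+=\cH$, and
$\psi_\emptyset=\phi_\emptyset=\phi_{\{v\}}$ will do. So fix $v$ and a
non-empty $S$.

Let $S\subseteq R\subseteq V-v$, and let $\cH,\cK\in\fU$ both have $R$ complete
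and $v$ isolated. The sets $V-v$ and $R+v$ meet in $R$, and form a
decomposition of each of $\cH,\cH^+,\cK,\cK^+$. Attaching $v$ does not alter
the subgraph on $V-v$, and exchanging $\cH$ for $\cK$ does not alter the
subgraph on $R+v$. Hence (\ref{eq:product}) gives
\begin{equation}\label{eq:swap}
\frac{\pi(\cH^+)}{\pi(\cH)}=\frac{\pi(\cK^+)}{\pi(\cK)},
\end{equation}
provided that we can take $A$ to be one of the two sets in such a way that $R$
is a clique of all four subgraphs induced on $A$.

If $S$ is a clique of $\cH$, take $R=S$, $\cK=\cGx{S}$ and $A=V-v$. The proviso
holds since $S$ is a clique of both $\cH$ and $\cK$, and the right side of
(\ref{eq:swap}) is $\phi_{S+v}/\phi_S$.

If not, then $S+u$ is complete in $\cH$ for some $u\notin S$, and $u\neq v$
because $v$ is isolated. Take $R=S+u$, $\cK=\cGx{V-v}$ and $A=R+v$. The proviso
holds since $u$ and $v$ are adjacent in none of the four graphs. The right side
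of (\ref{eq:swap}) depends only on $S$ and $v$; write it as
$\phi_{S+v}/\psi_{S,v}$.

Finally, for any distinct $v,w\notin S$, attaching $v$ to $S$ in $\cGx{S+w}$
produces the same graph as attaching $w$ to $S$ in $\cGx{S+v}$. By the second
case, its probability is
\[
\phi_{S+w}\,\phi_{S+v}/\psi_{S,v}=\phi_{S+v}\,\phi_{S+w}/\psi_{S,w},
\]
so $\psi_{S,v}$ does not depend on $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be weakly structurally Markov, and take any perfect ordering
$C_1,\ldots,C_J$ of the cliques of $\cG\in\fU$. We build $\cG$ from
$\cGx{C_1}$, which has probability $\phi_{C_1}$. For $j=2,\ldots,J$ in turn,
the vertices $v_1,\ldots,v_m$ of $C_j\setminus S_j$ are still isolated; put
$T_k=S_j\cup\{v_1,\ldots,v_k\}$, and attach $v_k$ to $T_{k-1}$ for
$k=1,\ldots,m$. The set $T_0=S_j$ is not a clique of the current graph, being a
proper subset of an earlier $C_i$. Each later $T_k$ is a clique when it is
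used, since it then consists of $v_k$ and all its neighbours. By
Lemma~\ref{lem:attach}, these steps multiply the probability by
\[
\frac{\phi_{T_1}}{\psi_{S_j}}\times\frac{\phi_{T_2}}{\phi_{T_1}}\times\cdots
\times\frac{\phi_{T_m}}{\phi_{T_{m-1}}}=\frac{\phi_{C_j}}{\psi_{S_j}}.
\]
This proves (\ref{eq:csf}), with constant of proportionality 1.

For the converse, assume (\ref{eq:csf}), let $\cG\in\fU^\star(A,B)$, and put
$R=A\cap B$. If $R$ is empty then so is $A$, and (\ref{eq:product}) is trivial.
Otherwise, every complete set of $\cG$ lies in $A$ or in $B$, and no vertex of
$A\setminus B$ is adjacent to all of $R$; so the cliques of $\cG$ are those of
$\cG_B$ together with those of $\cG_A$ other than $R$. Take a perfect ordering
for $\cG_A$ that starts with $R$, and replace this first term by a perfect
ordering for $\cG_B$. Each clique still meets the union of its predecessors in
the same set, because $A\cap B=R$, and the new ordering is perfect, because $R$
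lies in a clique of $\cG_B$. Thus the right side of (\ref{eq:csf}) for $\cG$ is
the product of those for $\cG_A$ and $\cG_B$, with the factor $\phi_R$ left out
of the former. This is (\ref{eq:product}).
\end{proof}

\section{Some implications of the proof}

\subsection{A local version of the property}

\citet[Section~4]{green-thomas-18} raise the question of whether fewer
independence statements could characterise the same laws, and rule out one
candidate. Lemma~\ref{lem:attach} uses only covering pairs in which one set
omits a single vertex, and there are at most $|V|\,2^{|V|}$ of these among the
$3^{|V|}$ covering pairs. They imply (\ref{eq:csf}), which in turn implies all
the other statements.

\begin{corollary}
A graph law with support $\fU$ is weakly structurally Markov as soon as
(\ref{eq:product}) holds for the covering pairs in which $A$ or $B$ has
$|V|-1$ elements.
\end{corollary}

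\subsection{The structural Markov property}

The property of \citet{byrne-dawid-15} conditions only on $(A,B)$ being a
decomposition. Under it, (\ref{eq:swap}) needs no proviso, so the choice $R=S$,
$\cK=\cGx{S}$ is always available, and we may take $\psi_S=\phi_S$. This
recovers, for laws of full support, the factorisation in their Theorem~3.15.

\section{Laws without full support}

The proof that (\ref{eq:csf}) implies (\ref{eq:product}) remains valid when
some of the numbers $\phi_A$ and $1/\psi_A$ are zero, as in the hub model of
Green and Thomas. In the other direction, (\ref{eq:swap}) holds without
positivity in the form $\pi(\cH^+)\pi(\cK)=\pi(\cH)\pi(\cK^+)$. If
Lemma~\ref{lem:attach} is read as a formula for $\pi(\cH^+)$, the only
probabilities by which we divide are the $\phi_A$. Theorem~\ref{thm:main}
therefore extends to every law with $\pi(\cGx{A})>0$ for all $A\subseteq V$,
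if we allow $\psi_S=\infty$.

Remark~1 of \citet{green-thomas-18} states, without a separate proof, that
still less is enough: that the support contain $\cGx{C}$ whenever it contains a
graph with clique $C$. The following example shows that this condition does not
suffice.

\begin{example}
Let $V=\{0,1,2,3,4\}$, and let $\fF$ consist of the seven graphs whose edge set
is contained in $\{01,02\}$ or in $\{03,04\}$. This family meets the condition
just stated.

Every law on $\fF$ is weakly structurally Markov, because one of $\cG_A$ and
$\cG_B$ is constant on any non-empty set $\fF\cap\fU^\star(A,B)$. Indeed, if
$0\notin A\cap B$, then one of $A$ and $B$ omits $0$ and so spans no edges. If
$A\cap B=\{0\}$, then $0$ is isolated in $\cG_A$, which again has no edges.
Otherwise, being complete, $A\cap B=\{0,i\}$ for some $i\neq0$. Only two graphs
in $\fF$ contain the edge $0i$, and they differ in a single edge, which cannot
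lie within both $A$ and $B$.

However, denoting graphs by their edges, (\ref{eq:csf}) forces
\[
\frac{\pi(01,02)\,\pi(\emptyset)}{\pi(01)\,\pi(02)}
=\frac{\phi_{\{0\}}}{\psi_{\{0\}}}
=\frac{\pi(03,04)\,\pi(\emptyset)}{\pi(03)\,\pi(04)},
\]
even if it is required only on $\fF$. When $\pi(01,02)=1/4$ and the other six
graphs each have probability $1/8$, the left side is 2 and the right side is 1.
\end{example}

\begin{thebibliography}{9}

\bibitem[Besag(1974)]{besag-74}
Besag, J. (1974).
Spatial interaction and the statistical analysis of lattice systems.
\emph{Journal of the Royal Statistical Society, Series B}, 36:192--236.

\bibitem[Bornn and Caron(2011)]{bornn-caron-11}
Bornn, L. and Caron, F. (2011).
Bayesian clustering in decomposable graphs.
\emph{Bayesian Analysis}, 6:829--846.

\bibitem[Brook(1964)]{brook-64}
Brook, D. (1964).
On the distinction between the conditional probability and the joint
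probability approaches in the specification of nearest-neighbour systems.
\emph{Biometrika}, 51:481--483.

\bibitem[Byrne and Dawid(2015)]{byrne-dawid-15}
Byrne, S. and Dawid, A.~P. (2015).
Structural Markov graph laws for Bayesian model uncertainty.
\emph{The Annals of Statistics}, 43:1647--1681.

\bibitem[Dirac(1961)]{dirac-61}
Dirac, G.~A. (1961).
On rigid circuit graphs.
\emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg},
25:71--76.

\bibitem[Fulkerson and Gross(1965)]{fulkerson-gross-65}
Fulkerson, D.~R. and Gross, O.~A. (1965).
Incidence matrices and interval graphs.
\emph{Pacific Journal of Mathematics}, 15:835--855.

\bibitem[Green and Thomas(2018)]{green-thomas-18}
Green, P.~J. and Thomas, A. (2018).
A structural Markov property for decomposable graph laws that allows control of
clique intersections.
\emph{Biometrika}, 105:19--29.
References here are to the version arXiv:1705.00554.

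\bibitem[Lauritzen(1996)]{lauritzen-96}
Lauritzen, S.~L. (1996).
\emph{Graphical Models}. Clarendon Press, Oxford.

\bibitem[Olsson et~al.(2019)]{olsson-etal-19}
Olsson, J., Pavlenko, T. and Rios, F.~L. (2019).
Bayesian learning of weakly structural Markov graph laws using sequential Monte
Carlo methods.
\emph{Electronic Journal of Statistics}, 13:2865--2897.

\end{thebibliography}

\end{document}
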